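\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,algorithm,algorithmic,enumerate}
\usepackage[sort&compress]{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An elementary way to compete with Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is about square-loss regression with signals from a $p$-convex and
$q$-concave Banach lattice. We give a short proof of the regret bound of
Zhdanov, Chernov, and Kalnishkan, with the same exponent and the same
constant. The proof needs no complex interpolation, Banach--Mazur distances,
renorming, or Aggregating Algorithm. It sends each signal to a Hilbert space
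by a nonlinear map and then completes a square. It also shows that the signals
need not be known in advance, and for Lebesgue spaces it gives an algorithm in
closed form.
\end{abstract}

\section{Introduction}
In online regression a learner predicts real outcomes $y_1,\ldots,y_T$ one at
a time, with the help of signals $x_1,\ldots,x_T$. We take the signals from a
Banach space $B$ and compare the total square loss $L_T$ of the learner with
the total square loss $L_T(f)$ of a linear predictor $f\in B^*$. The goal is a
bound
\begin{equation}\label{eq:general}
L_T \le L_T(f) + a\,(Y^2X^2+\|f\|^2) \qquad\text{for all } f\in B^*,
\end{equation}
where $\|x_t\|\le X$, $|y_t|\le Y$, and $a$ grows more slowly than $T$.

For Hilbert spaces the kernel version \citep{Gammerman2004} of the Aggregating
Algorithm for Regression \citep{Vovk2001} achieves $a=\sqrt T$. The main
theorem of \citet[Theorem~2]{Zhdanov2010} gives a bound of this form for
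$p$-convex and $q$-concave Banach lattices, provided that the signals are
announced beforehand. Its proof maps the span of the signals linearly onto a
Euclidean space and runs the Aggregating Algorithm there. The difficulty lies
in the estimate for the distortion of this map. That estimate is quoted from
\citet{Lewis1978} for Lebesgue spaces, and from \citet{Pisier1979} for
lattices, where it rests on representing the renormed lattice as a complex
interpolation space.

Our observation is that the map does not have to be linear. It is enough to
bound $\|\sum_t g_tx_t\|^2$ from above by a quadratic form in $g$ with a small
diagonal. We get such a form from a shortest vector in a convex set, a
supporting hyperplane, and one use of each of the two hypotheses on the
lattice. The only results quoted are three textbook facts on lattices. They
serve to make the exponents conjugate and to pass from $\R^N$ to a general
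lattice.

Section~\ref{sec:weights} builds the quadratic form in finite dimensions.
Section~\ref{sec:bound} presents the algorithm and the theorem.
Section~\ref{sec:applications} draws two further consequences, and
Section~\ref{sec:discussion} compares the argument with other methods. The
Appendix completes the proofs.

\section{Working with weighted norms}\label{sec:weights}
\begin{definition}
A real Banach lattice $B$ is \emph{$p$-convex} and \emph{$q$-concave} if there
are constants such that, for all finite sequences $z_i\in B$,
\begin{align*}
\Bigl\|\Bigl(\sum_i|z_i|^p\Bigr)^{1/p}\Bigr\|
 &\le M^{(p)}\Bigl(\sum_i\|z_i\|^p\Bigr)^{1/p},\\
\Bigl(\sum_i\|z_i\|^q\Bigr)^{1/q}
 &\le M_{(q)}\Bigl\|\Bigl(\sum_i|z_i|^q\Bigr)^{1/q}\Bigr\|.
\end{align*}
We always take the least constants $M^{(p)}=M^{(p)}(B)$ and
$M_{(q)}=M_{(q)}(B)$, and we put $M=M^{(p)}M_{(q)}$.
\end{definition}

In this section $2<q<\infty$ and $1/p+1/q=1$. We begin with a map of the real
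line.

\begin{lemma}\label{lem:scalar}
There are a real Hilbert space $H$ and a map $e:\R\to H$ such that
$\|e(b)\|^2=|b|^q$ for all $b$, and
\[
\Bigl|\sum_t c_tb_t\Bigr|^q\le\Bigl\|\sum_t c_t\,e(b_t)\Bigr\|^2
\]
for all finite real sequences $b_t,c_t$ with $\sum_t|c_t|\le1$.
\end{lemma}
\begin{proof}
Take $H=L_2((0,\infty),\tau^{q-1}d\tau)$ and
\[
C_b=\Bigl\{\varphi\in H:\ |\varphi|\le1,\
\int_0^\infty\varphi(\tau)\,d\tau=b\Bigr\}.
\]
The integral is defined and continuous on the closed set
$\{\varphi\in H:|\varphi|\le1\}$. Indeed, its part over $(0,\delta)$ is at
most $\delta$ in absolute value, and its part over $(\delta,\infty)$ is a
bounded functional on $H$ because $\int_\delta^\infty\tau^{1-q}d\tau<\infty$.
So $C_b$ is closed and convex, and it contains
$\sgn(b)\mathbf 1_{(0,|b|)}$. Let $e(b)$ be its shortest vector. Clearly
$e(0)=0$ and $e(1)\ne0$.

For $b\ne0$ the dilation $\varphi\mapsto\sgn(b)\varphi(\cdot/|b|)$ takes $C_1$
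onto $C_b$ and multiplies squared norms by $|b|^q$. Rescaling the norm of $H$
so that $\|e(1)\|=1$, we get $\|e(b)\|^2=|b|^q$. Finally, $\sum_tc_te(b_t)$
belongs to $C_b$ for $b=\sum_tc_tb_t$, and so it is no shorter than $e(b)$.
\end{proof}

Now let $B$ be $\R^N$ with the coordinatewise order and a lattice norm.
Products and powers of vectors are taken coordinatewise, and $\int u$ denotes
the sum of the coordinates of $u$. We call $w\in(0,\infty)^N$ a
\emph{dominating weight} if
\[
\|z\|^q\le\int w^{2-q}|z|^q\qquad\text{for all }z\in B.
\]
Concavity of the lattice provides such weights, and convexity lets us average
them.

\begin{lemma}\label{lem:weights}
\begin{enumerate}[(i)]
\item If $x\in B$ has no zero coordinates, then some dominating weight $w$
satisfies $\int w^{2-q}|x|^q\le M_{(q)}^q\|x\|^q$.
\item If $w=\sum_t\lambda_tw_t$ is a convex combination of dominating weights,
then $\|z\|^q\le(M^{(p)})^q\int w^{2-q}|z|^q$ for all $z\in B$.
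\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $u\in[0,\infty)^N$ let $F(u)$ be the supremum of $\sum_i\|z_i\|^q$
over finite sequences with $\sum_i|z_i|^q=u$. By $q$-concavity
$F(u)\le M_{(q)}^q\|u^{1/q}\|^q$. The function $F$ is superadditive and
positively homogeneous, hence concave. It therefore has a supporting
hyperplane at the interior point $|x|^q$, and by homogeneity this hyperplane
passes through the origin. In other words, there is $v\in\R^N$ such that
$F(u)\le\int vu$ for all $u\ge0$, with equality at $u=|x|^q$. Thus
\[
\|z\|^q\le F(|z|^q)\le\int v|z|^q\quad\text{for all }z,
\qquad \int v|x|^q\le M_{(q)}^q\|x\|^q.
\]
Taking coordinate vectors for $z$ shows that $v\in(0,\infty)^N$. Put
$w=v^{1/(2-q)}$.

(ii) Let $z_t=(w_t/w)^{1/p}|z|$, so that $|z|^p=\sum_t\lambda_tz_t^p$. By
$p$-convexity and $p\le q$,
\[
\|z\|\le M^{(p)}\Bigl(\sum_t\lambda_t\|z_t\|^p\Bigr)^{1/p}
\le M^{(p)}\Bigl(\sum_t\lambda_t\|z_t\|^q\Bigr)^{1/q}.
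\]
Since $w_t$ is dominating and $q/p=q-1$,
\[
\sum_t\lambda_t\|z_t\|^q\le\sum_t\lambda_t\int w_t\,w^{1-q}|z|^q
=\int w^{2-q}|z|^q.\qedhere
\]
\end{proof}

\begin{definition}
Let $x_1,\ldots,x_T$ lie in the unit ball of a $p$-convex and $q$-concave
lattice. A \emph{kernel matrix} for them is a symmetric positive semidefinite
$T\times T$ matrix $K$ with all $K_{tt}\le1$ such that
\begin{equation}\label{eq:kernel}
\Bigl\|\sum_tg_tx_t\Bigr\|^q\le M^q\,\|g\|_1^{q-2}\,g'Kg
\qquad\text{for all }g\in\R^T.
\end{equation}
We use the same definition for $q=2$.
\end{definition}

\begin{lemma}\label{lem:kernel}
Any vectors $x_1,\ldots,x_T$ without zero coordinates in the unit ball of
$B=\R^N$ have a kernel matrix.
\end{lemma}
\begin{proof}
Let $w_t$ be the weight given by Lemma~\ref{lem:weights}(i) for $x_t$.
Applying $e$ coordinatewise, define
\[
h_t=w_t\,e(x_t/w_t)\in H^N,\qquad
K_{st}=M_{(q)}^{-q}\int\langle h_s,h_t\rangle_H.
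\]
Then $K$ is a Gram matrix and
$K_{tt}=M_{(q)}^{-q}\int w_t^{2-q}|x_t|^q\le1$.

By homogeneity it suffices to check \eqref{eq:kernel} for $\|g\|_1=1$. Put
$z=\sum_tg_tx_t$ and $w=\sum_t|g_t|w_t$. In each coordinate,
Lemma~\ref{lem:scalar} with $c_t=g_tw_t/w$ and $b_t=x_t/w_t$ gives
\begin{equation}\label{eq:pointwise}
w^{2-q}|z|^q\le\Bigl\|\sum_tg_th_t\Bigr\|_H^2.
\end{equation}
Summing over the coordinates we get $\int w^{2-q}|z|^q\le M_{(q)}^q\,g'Kg$,
and Lemma~\ref{lem:weights}(ii) yields \eqref{eq:kernel}.
\end{proof}

\begin{remark}
The ingredients have classical origins. Lemma~\ref{lem:weights}(i) is a
finite-dimensional case of the Pietsch--Maurey domination argument
\citep[see][]{Maurey1974}. Part~(ii) is a form of the convexity that underlies
the representation theorem of \citet{Pisier1979}; see \citet{Reisner1981} for
a related description of these lattices by weights. Writing a number as the
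integral of a function controlled in two norms, as in Lemma~\ref{lem:scalar},
is the idea of the spaces of means of \citet{Lions1964}, and the extremal
problem is of Carlson--Levin type \citep[see][]{Barza1998}. Applying a
Hilbert-valued map coordinatewise goes back to \citet{Schoenberg1938}.
\citet{Ivanov2026} use that device, with other maps, to bound VC dimensions in
Lebesgue spaces.
\end{remark}

\section{Theoretical bound for general lattices}\label{sec:bound}
The \emph{semi-online} game goes as follows. Reality first reveals $T$ and
$x_1,\ldots,x_T\in B$. Then, for $t=1,\ldots,T$, Learner chooses
$\gamma_t\in\R$ and Reality replies with $y_t\in[-Y,Y]$. The losses are
$L_T=\sum_t(y_t-\gamma_t)^2$ and $L_T(f)=\sum_t(y_t-f(x_t))^2$.

Let $B$ be $p$-convex and $q$-concave, $1<p\le2\le q<\infty$, and put
\[
\alpha=\max\Bigl\{\frac1p-\frac12,\ \frac12-\frac1q\Bigr\}.
\]
Learner follows Algorithm~\ref{alg:main}, in which $X>0$ is a bound on the
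norms of the signals. (If $X=0$, he predicts $0$ and has the same loss as
every $f$.)

\begin{algorithm}[h]
\caption{Regression in a Banach lattice}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Step 1.} Redefine $p,q$ by $1/p=1/2+\alpha$ and
$1/q=1/2-\alpha$. Let $M=M^{(p)}M_{(q)}$ for these exponents.
\STATE \textbf{Step 2.} Take a kernel matrix $K$ for $x_1/X,\ldots,x_T/X$.
\STATE \textbf{Step 3.} Put $a=MT^{1/2+\alpha}$, $c=aX^2/T$, and $\theta=2/q$.
\FOR{$t=1,\ldots,T$}
\STATE Compute $m_t=c\,\theta\sum_{s<t}K_{st}g_s$ and predict
$\gamma_t=m_t/(1+c)$.
\STATE Read $y_t$ and store $g_t=(y_t-m_t)/(1+c)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

This algorithm attains the bound of \citet[Theorem~2]{Zhdanov2010}.

\begin{theorem}\label{thm:main}
Let $1<p\le2\le q<\infty$ and let $B$ be a $p$-convex and $q$-concave Banach
lattice. For every $T$ and all signals with $\|x_t\|\le X$, the steps of
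Algorithm~\ref{alg:main} can be carried out. For all outcomes with
$|y_t|\le Y$ and all $f\in B^*$, its loss satisfies
\begin{equation}\label{eq:main}
L_T\le L_T(f)+(Y^2X^2+\|f\|^2)\,M^{(p)}(B)M_{(q)}(B)\,T^{1/2+\alpha}.
\end{equation}
\end{theorem}

The proof, in the Appendix, extends Lemma~\ref{lem:kernel} to all lattices by
approximation and then completes a square. The recursion in Step~3 is a kernel
Widrow--Hoff rule \citep[see][]{CesaBianchi1996} with shrunken predictions,
and its analysis is a primal-dual argument of the kind described by
\citet{Shalev2007}.

\section{Applications}\label{sec:applications}
The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Signals arriving one at a time}
In the \emph{online} game $x_t$ is revealed only just before Learner chooses
$\gamma_t$.

\begin{corollary}\label{cor:online}
If Learner knows $T$ and $X$, he has a strategy that achieves \eqref{eq:main}
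in the online game.
\end{corollary}
\begin{proof}
Take $p,q$ as in Step~1 and let $U$ be the unit ball of $B$. For a finite
$E\subset U$ consider the functions $k:U\times U\to[-1,1]$ whose restriction
to $E\times E$ is a kernel matrix for $E$. They form a closed subset of the
compact space $[-1,1]^{U\times U}$. This subset is nonempty by
Theorem~\ref{thm:main} and shrinks as $E$ grows, so one function $k$ serves
all $E$. Then $K_{st}=k(x_s/X,x_t/X)$ is a kernel matrix for any sequence of
signals. (Repeated signals do no harm, since merging their coefficients cannot
increase $\|g\|_1$.) With this $K$ the prediction $\gamma_t$ uses no future
signals.
\end{proof}

\subsection{A closed form for Lebesgue spaces}
For $B=L_r(\mu)$, $1<r<\infty$, we have $M=1$ and $\alpha=|1/2-1/r|$. So
\eqref{eq:main} becomes the bound that \citet[Theorem~1]{Zhdanov2010} prove
for their algorithm BLAAR, which maximizes a determinant and inverts matrices.
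Here the kernel can simply be written down. Let $q=\max\{r,r/(r-1)\}$, and let
$\kappa$ be the symmetric function on $\R^2$ given by
\begin{equation}\label{eq:kappa}
\kappa(b,d)=\tfrac12\sgn(bd)\,|b|^{q-1}\bigl(q|d|-(q-2)|b|\bigr)
\qquad\text{for }|b|\le|d|.
\end{equation}

\begin{corollary}\label{cor:lebesgue}
For $B=L_r(\mu)$ one can take $K_{st}=k(x_s/X,x_t/X)$ in Step~2, where
\[
k(u,v)=
\begin{cases}
\displaystyle\int\kappa(u,v)\,d\mu,& r\ge2,\\[2ex]
\displaystyle\int_{uv\ne0}|uv|^r\,
\kappa\Bigl(\frac{u}{|u|^r},\frac{v}{|v|^r}\Bigr)\,d\mu,& r<2.
\end{cases}
\]
\end{corollary}
The formula is derived in the Appendix. With it, round $t$ costs $t-1$
integrals and $O(t)$ arithmetic operations.

\section{Discussion}\label{sec:discussion}
There is another approach to prediction in Banach spaces, through uniform
convexity and smoothness. It includes Defensive Forecasting \citep{Vovk2007}
and mirror descent \citep[see][]{Srebro2011}. To apply it to our lattices one
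first renorms them and estimates their moduli
\citep[Sections~1.d and~1.f]{Lindenstrauss1979}. The regret is then of order
$T^{1/p}$, which is better than \eqref{eq:main} for large $T$ if
$\alpha>1/p-1/2$, and of the same order otherwise. These bounds carry
additional constant factors, so they do not give \eqref{eq:main} itself.

In general there is no room for such factors. Take $B=\ell_r$ with $1<r\le2$,
and let $x_t$ be $X$ times the $t$th unit vector. Reality can force
$L_T\ge TY^2$ by choosing $y_t=\pm Y$ with $y_t\gamma_t\le0$. The functional
supported on the first $T$ coordinates with $f(x_t)=cy_t/(1+c)$ has
$L_T(f)+a\|f\|^2=TY^2/(1+c)$. Hence on $\ell_r$ no strategy improves the last
term of inequality \eqref{eq:sharp} below.

Our argument does not reprove the distance estimates of Lewis and Pisier. They
give a linear map that works for a whole subspace, whereas the learner needs a
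one-sided inequality for $T$ given vectors. For an abstract lattice we only
prove that $K$ exists. It would be interesting to find closed forms for other
lattices, such as Orlicz spaces.

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:main}}
These are the three textbook facts mentioned in the Introduction.
\begin{enumerate}[(a)]
\item $M^{(p)}(B)$ is nondecreasing in $p$, and $M_{(q)}(B)$ is nonincreasing
in $q$ \citep[Proposition~1.d.5]{Lindenstrauss1979}.
\item $B^{**}$ is an order complete Banach lattice with the same constants
$M^{(p)}$ and $M_{(q)}$ as $B$
\citep[Section~1.a and Proposition~1.d.4]{Lindenstrauss1979}.
\item Step functions are dense (Freudenthal's theorem). Precisely, in an order
complete vector lattice the components of $u\ge0$, that is, the $v$ with
$v\wedge(u-v)=0$, form a Boolean algebra. If $|x|\le u$ and $\varepsilon>0$,
then $|x-\tilde x|\le\varepsilon u$ for some linear combination $\tilde x$ of
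components \citep[\S40]{Luxemburg1971}.
\end{enumerate}

\begin{proof}
\textbf{Step 1: the exponents.}
This step keeps $\alpha$, does not increase $p$, and does not decrease $q$. By
(a) it does not increase $M$. So we may assume that $p$ and $q$ are already
conjugate, and we have to prove \eqref{eq:general} with $a=MT^{1/2+\alpha}$.
Note that $1-\theta=2\alpha$.

\medskip\noindent
\textbf{Step 2: the kernel matrix exists.}
In this step we take $X=1$ and assume that some signal is nonzero, as
otherwise $K=0$ will do. The positive semidefinite matrices with all
$K_{tt}\le1$ form a compact set, and for each $g$ inequality \eqref{eq:kernel}
is preserved under limits in $K$, $q$, and the $x_t$. It therefore suffices to
find kernel matrices for approximations to the data. In particular, by (a),
the case $q=2$ follows by letting $q\downarrow2$.

Let $q>2$. Embed $B$ isometrically in $B^{**}$ and apply (b) and (c) with
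$u=\sum_t|x_t|$ to get $\tilde x_t$ with
$\|x_t-\tilde x_t\|\le\varepsilon\|u\|$. The components that occur in the
$\tilde x_t$ generate a finite Boolean algebra. Its atoms are disjoint, so
they span a sublattice $\R^N$. This sublattice contains every $\tilde x_t$,
and its constants are at most those of $B$. After a further perturbation,
which tends to zero with $\varepsilon$, the $\tilde x_t$ lie in its unit ball
and have no zero coordinates. Lemma~\ref{lem:kernel} applies to them.

\medskip\noindent
\textbf{Step 3: the loss.}
Let $g$ be the vector stored by the algorithm and let $z=\sum_tg_tx_t$. Raise
\eqref{eq:kernel} for the vectors $x_t/X$ to the power $\theta=2/q$. Using
$\|g\|_1^2\le T\|g\|_2^2$ and $M^2X^2T^{1-\theta}=ac$, then the
arithmetic-geometric mean inequality, and then $K_{tt}\le1$, we get
\begin{align*}
\frac{\|z\|^2}{a}
&\le c\,\bigl(\|g\|_2^2\bigr)^{1-\theta}(g'Kg)^\theta\\
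&\le c\,\bigl((1-\theta)\|g\|_2^2+\theta\,g'Kg\bigr)
\le\sum_t\bigl(cg_t^2+2g_tm_t\bigr).
\end{align*}
For any $f\in B^*$ we have $(y_t-f(x_t))^2\ge2g_t(y_t-f(x_t))-g_t^2$ and
$a\|f\|^2\ge2f(z)-\|z\|^2/a$. When these inequalities are added, the values of
$f$ cancel:
\[
L_T(f)+a\|f\|^2\ge\sum_t\bigl(2g_t(y_t-m_t)-(1+c)g_t^2\bigr)
=\sum_t\frac{(y_t-m_t)^2}{1+c}.
\]
Finally, $y_t-\gamma_t=\frac{1}{1+c}(y_t-m_t)+\frac{c}{1+c}y_t$, so by
convexity of the square
\begin{equation}\label{eq:sharp}
L_T\le\sum_t\frac{(y_t-m_t)^2+cy_t^2}{1+c}
\le L_T(f)+a\|f\|^2+\frac{c}{1+c}\,TY^2.
\end{equation}
Since $cT=aX^2$, this implies \eqref{eq:general}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:lebesgue}}
\begin{proof}
For $r=2$ the kernel is the scalar product and \eqref{eq:kernel} is an
equality. Let $r\ne2$, so that $q>2$, and take $X=1$.

We first compute the map of Lemma~\ref{lem:scalar}. Put $\beta=(q-2)/(q-1)$
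and $\psi(\tau)=\min\{1,(\beta/\tau)^{q-1}\}$. Then $\psi\in C_1$. For every
$\varphi\in C_1$ we have $\int_0^\infty(\varphi-\psi)\,d\tau=0$, and hence
\[
\int_0^\infty(\varphi-\psi)\psi\,\tau^{q-1}d\tau
=\int_0^\beta(\varphi-1)(\tau^{q-1}-\beta^{q-1})\,d\tau\ge0.
\]
Thus $e(1)=\psi$ and $e(b)=\sgn(b)\psi(\cdot/|b|)$ for $b\ne0$. For
$0<b\le d$, splitting the integral at $\beta b$ and $\beta d$ gives
\[
\int_0^\infty e(b)e(d)\,\tau^{q-1}d\tau
=\beta^qb^{q-1}\Bigl(\frac bq+(d-b)+\frac{d}{q-2}\Bigr).
\]
Dividing by the value at $b=d=1$ we obtain
$\langle e(b),e(d)\rangle_H=\kappa(b,d)$. In particular, $e$ is continuous.

Now take $w_t=1$ if $r>2$ and $w_t=|x_t|^r$ if $r<2$. Put
$h_t=w_te(x_t/w_t)$, with $h_t=0$ where $w_t=0$. In both cases
$\int\|h_t\|_H^2\,d\mu=\int|x_t|^r\,d\mu\le1$, and $k(x_s,x_t)$ is the scalar
product of $h_s$ and $h_t$ in $L_2(\mu;H)$.

For $\|g\|_1=1$ define $z$ and $w$ as in Lemma~\ref{lem:kernel}. Then
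\eqref{eq:pointwise} holds wherever $w>0$, and $z=0$ elsewhere. Moreover,
\[
\|z\|_r^q\le\int_{w>0}w^{2-q}|z|^q\,d\mu.
\]
For $r>2$ this is an equality, and for $r<2$ it follows from H\"older's
inequality and $\int w\,d\mu\le1$. Integrating \eqref{eq:pointwise} now gives
\eqref{eq:kernel} with $M=1$.
\end{proof}

\end{document}
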